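# A SHORT DERIVATION OF THE MEAN SQUARED ERROR OF KERNEL SMOOTHERS UNDER SHORT-RANGE CORRELATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Short-range correlation of the errors multiplies the asymptotic variance of a kernel smoother by a constant. Altman (1990) gave the resulting expansion of the mean squared error at interior points of an equally spaced design. The kernel has compact support and is Lipschitz of order $\alpha>0$. The errors are stationary, with correlations that may depend on the sample size and whose absolute sums converge.

This paper treats the same setting with one inequality: to first order, the covariance between an observation and the estimate is a fixed multiple of the weight of that observation. A weighted sum of these covariances is the variance, and a single one of them gives the expectation of cross-validation. Both results hold for every $\alpha>0$. Altman's expansion follows when $\alpha>1/2$. For $\alpha\le 1/2$ an example shows that it can fail, and a corrected expansion is proved for all $\alpha>0$.

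Keywords: kernel regression; mean squared error; autocorrelation; long-run variance; cross-validation.

## 1. INTRODUCTION

A kernel smoother averages neighboring observations, so its precision depends on the correlation between neighbors. Altman (1990) and Hart (1991) studied this effect and its consequences for the choice of bandwidth. The aim here is a short, self-contained proof of Altman's main result, Theorem 1 of that paper. Altman's Theorem 2, on bandwidth selection, comes out of the same calculation.

The data are
$$y_j=f(j/n)+\varepsilon_{n,j},\qquad j=1,\dots,n.$$
Let $\lambda$ be the bandwidth and put $N=n\lambda$. The estimator of Priestley and Chao (1972) is
$$\hat f(x)=\sum_j w_jy_j,\qquad w_j=\frac{K(u_j)}{N},\qquad u_j=\frac{nx-j}{N}.\tag{1}$$
Altman places three conditions on the kernel:

A) $K(-u)=K(u)$.

B) $K(u)=0$ for $|u|\ge\frac12$.

C) $|K(u)-K(v)|\le L|u-v|^\alpha$ for all $u,v$, where $0<\alpha\le1$.

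A kernel has order $p$ when $\int K=1$, $\int u^rK(u)\,du=0$ for $0<r<p$, and $s_K=\int u^pK(u)\,du\neq0$. Write $W_K=\int K^2$.

All limits are taken as $\lambda\to0$ and $N\to\infty$, with $\lambda/2\le x\le1-\lambda/2$. Formula (1) defines $w_j$ for every integer $j$, and condition B makes it zero outside $1,\dots,n$.

## 2. MODELS

The errors have mean zero and covariances
$$E(\varepsilon_{n,i}\varepsilon_{n,j})=\sigma^2\rho_n(|i-j|).$$
The correlation function may change with $n$, subject to Altman's summability condition:

D) $A_n(t)=\sum_{1\le h\le t}|\rho_n(h)|$ has a finite limit as $n$ and $t$ tend jointly to infinity.

Altman's statement also presupposes the joint limit
$$S_\rho=\lim_{n,t\to\infty}\sum_{1\le h\le t}\rho_n(h),$$
and its existence is regarded here as part of D. Neither the symmetry condition A nor Altman's further condition E, that $\sum_{h\le t}h\rho_n(h)=o(t)$, will be used.

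## 3. MEAN SQUARED ERROR

Let $MSE=E(\hat f(x)-f(x))^2$ and $b=(-\lambda)^ps_Kf^{(p)}(x)/p!$. Altman's theorem states that, under A–E,
$$MSE=b^2+\sigma^2\frac{W_K}{N}(1+2S_\rho)+o(1/N)+o(\lambda^{2p}).\tag{2}$$
The original proof quotes the bias from Gasser and Müller (1979). It obtains the variance from four lemmas, by comparing the covariance matrix with a circulant.

The shortest earlier route known to the present author sums the covariance matrix along its diagonals:
$$\operatorname{Var}\hat f(x)=\sigma^2\sum_h\rho_n(|h|)\sum_jw_jw_{j+h}.$$
One finds the limit of each normalized inner sum, bounds these sums uniformly in $h$, and passes the limit through the outer sum. This is the textbook treatment of the sample mean (Brockwell and Davis 1991, Section 7.1), and its use in regression goes back at least to Grenander (1954). Peligrad and Utev (2006, Lemma A.3) give a compact version for a fixed process with a continuous spectral density. Robinson (1997) treats kernel regression through the behavior of the spectrum at frequency zero.

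Under D, the last step of the diagonal argument needs a truncation, because the $\rho_n$ may have no summable majorant. An example is the moving average whose only nonzero autocorrelation is $1/h$ at lag $h=\lfloor\sqrt n\rfloor$, for $n\ge4$.

The proof given here sums along rows. The weights are almost constant over the range of the correlation, so each row gives
$$\operatorname{Cov}(y_i,\hat f(x))=\sigma^2(1+2S_\rho)\,w_i+o(1/N).$$
Multiplying by $w_i$ and adding gives the variance. The three steps of the diagonal argument are replaced by one inequality, and no lagged products or repeated limits occur. The separate lemma needed for cross-validation also disappears, since it is one of these rows.

The inequality is proved by separating near lags from far ones. This is the standard device for approximate identities (see Parzen 1962), and Altman applies it to the central row in proving Lemma 2.1 of that paper. The simplification consists in applying it to all rows at once.

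The theorem below keeps one term that (2) omits. Let $m_r=\sum_jw_ju_j^r$ be the discrete moments of the kernel, and set
$$d=(m_0-1)f(x)+\sum_{r=1}^{p-1}\frac{(-\lambda)^r}{r!}\,m_rf^{(r)}(x).$$
This is a discretization error, and it does not involve the error process.

**Theorem 1:** Let $K$ be a kernel of order $p$ satisfying B and C, and let the errors satisfy D. Fix $x\in(0,1)$ at which $f$ has $p$ derivatives. Then $d=O(N^{-\alpha})$ and
$$E\hat f(x)-f(x)=b+d+o(\lambda^p),\tag{3}$$
$$\operatorname{Var}\hat f(x)=\sigma^2\frac{W_K}{N}(1+2S_\rho)+o(1/N).\tag{4}$$
Hence
$$MSE=\big(b+d+o(\lambda^p)\big)^2+\sigma^2\frac{W_K}{N}(1+2S_\rho)+o(1/N).\tag{5}$$
If $f^{(p)}$ is continuous on $[0,1]$, these statements hold uniformly for $\lambda/2\le x\le1-\lambda/2$.

Section A.1 of the Appendix contains the whole proof. For the corollaries, put $R=\lambda^p+N^{-1/2}$, so that $b=O(R)$ and the remainder in (2) is $o(R^2)$.

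**Corollary 1.1 (Altman's expansion):** In the setting of Theorem 1, (2) holds if $\alpha>1/2$.

Proof: Here $d=o(R)$. The bias is therefore $b+o(R)$, and its square is $b^2+o(R^2)$. ∎

The restriction on $\alpha$ does not appear in Altman's statement, but Section 5 shows that it cannot be dropped. The next corollary identifies all remaining cases in which (2) is true.

**Corollary 1.2:** In the setting of Theorem 1, with any $\alpha>0$, (2) holds if and only if $d(d+2b)=o(R^2)$.

Proof: By (4), expansion (2) says that the squared bias is $b^2+o(R^2)$. By (3), this forces $d=O(R)$, and so does the condition $d(d+2b)=o(R^2)$. When $d=O(R)$, the squared bias equals $b^2+d(d+2b)+o(R^2)$. ∎

Remark: The uniform kernel satisfies C only between its jumps. Theorem 1 and its corollaries remain true if C is required only on each of finitely many intervals that partition the line. This is checked in Section A.2.

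## 4. SELECTING A SMOOTHING PARAMETER

Let $x=i/n$ be a design point, so that $w_i=K(0)/N$, and let $e=y_i-\hat f(x)$ be the residual. The pointwise forms of Mallows' criterion and of cross-validation are
$$C_L=e^2+2\hat\sigma^2w_i,\qquad CV=\frac{e^2}{(1-w_i)^2},$$
where $\hat\sigma^2$ is unbiased for $\sigma^2$. With the weights (1) the smoother matrix has a constant diagonal, so generalized cross-validation coincides with $CV$.

**Theorem 2:** In the setting of Theorem 1, with any $\alpha>0$ and with $x$ a design point, each of these criteria has expectation
$$\sigma^2+MSE-4\sigma^2\frac{K(0)}{N}S_\rho+o(1/N).$$

The proof is given in Section A.3. Whenever (2) holds, substituting it gives Altman's Theorem 2, apart from the additive constant $\sigma^2$, which is omitted there.

## 5. EXAMPLE: A ROUGH KERNEL

The following variant of the function of Takagi (1903) shows that conditions A–E do not imply (2) when $\alpha\le1/2$. Let $\phi(t)$ be the distance from $t$ to the nearest integer, and put
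$$K=\sum_{m\ge1}K_m,\qquad K_m(u)=8\cdot2^{-m}\phi(4^mu)\,\mathbf 1\{|u|\le\tfrac14\}.$$
Each $K_m$ is even, nonnegative, continuous and piecewise linear. Its knots are multiples of $4^{-m}/2$, and its integral is $2^{-m}$. Thus $K$ is a symmetric probability density, so it has order 2, and it satisfies A and B.

For $t=|u-v|>0$, splitting the series at $2^m=t^{-1/2}$ gives
$$|K(u)-K(v)|\le8\sum_{m\ge1}\min(2^mt,\,2^{-m})\le32\sqrt t.$$
Since $K$ is bounded, C holds for every $\alpha\le1/2$.

Take $f\equiv1$, independent errors, $x=1/2$, $n=32^k$ and $\lambda=n^{-1/5}$. Then $N=4^{2k}$, and the $u_j$ are the multiples of $1/N$. For $m\ge2k$, $K_m$ vanishes on this grid. For $m<2k$, its knots lie on the grid, so the trapezoidal rule integrates it exactly. Therefore
$$E\hat f(x)=\sum_jw_j=\sum_{m=1}^{2k-1}2^{-m}=1-\frac2{\sqrt N},$$
and (4) gives
$$MSE=\frac{4+\sigma^2W_K}{N}+o(1/N).$$
Here $b=0$ and $\lambda^4=1/N$, so (2) would give $\sigma^2W_K/N+o(1/N)$. The step that fails in the original proof is the quoted bias formula, equation (10) of Altman (1990), which takes the discretization error to be $o(1/N)$.

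## 6. CONCLUSIONS

Under conditions B–D, the vector of kernel weights is nearly an eigenvector of the error covariance matrix, with eigenvalue $\sigma^2(1+2S_\rho)$. This fact yields both the variance of the smoother and the bias of the usual selection criteria, for any Lipschitz order. The order matters only in the bias of the smoother, where $\alpha>1/2$ makes the discretization error negligible.

## APPENDIX: PROOF OF THEOREMS

### A.1 Proof of Theorem 1

Let $J=\{j:|u_j|<\frac12\}$. The weights vanish outside $J$, and any two members of $J$ differ by less than $N$. Since $K$ is bounded, $\max|w_j|=O(1/N)$ and $\sum|w_j|=O(1)$.

**Lemma A.1:** Under B, C and D, uniformly in $i\in J$,
$$\operatorname{Cov}(y_i,\hat f(x))=\sigma^2(1+2S_\rho)\,w_i+o(1/N).\tag{A.1}$$

Proof: The covariance is $\sigma^2\sum_{|h|\le N}\rho_n(|h|)\,w_{i+h}$. Replacing each $w_{i+h}$ by $w_i$ gives the right side of (A.1). By C, $N|w_{i+h}-w_i|$ is at most $LN^{-\alpha/2}$ for $|h|\le\sqrt N$, and at most $L$ for $|h|\le N$. The replacement therefore changes the covariance by at most
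$$\frac{2L\sigma^2}{N}\Big[N^{-\alpha/2}A_n(\sqrt N)+A_n(N)-A_n(\sqrt N)\Big].$$
By D, $A_n(\sqrt N)$ and $A_n(N)$ have the same finite limit, so the bracket tends to zero. ∎

What remains is the calculation that would be needed for independent errors.

*Riemann sums.* Let $g(u)$ be $K^2(u)$ or $u^rK(u)$, with $0\le r\le p$. Then $g$ is Lipschitz of order $\alpha$ and vanishes outside $(-\frac12,\frac12)$. At most $N+2$ of the cells $[u_j,u_j+1/N)$ meet this interval, and on each of them $g=g(u_j)+O(N^{-\alpha})$. Hence
$$\frac1N\sum_jg(u_j)=\int g+O(N^{-\alpha}).\tag{A.2}$$

*Variance.* By (A.1) and $\sum|w_i|=O(1)$,
$$\operatorname{Var}\hat f(x)=\sum_{i\in J}w_i\operatorname{Cov}(y_i,\hat f(x))=\sigma^2(1+2S_\rho)\sum_iw_i^2+o(1/N).$$
By (A.2), $N\sum w_i^2\to W_K$. This proves (4).

*Bias.* Since $j/n=x-\lambda u_j$, Taylor's theorem with Peano's remainder gives, uniformly in $j\in J$,
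$$f(j/n)=\sum_{r=0}^p\frac{(-\lambda u_j)^r}{r!}f^{(r)}(x)+o(\lambda^p).$$
Multiplying by $w_j$ and adding,
$$E\hat f(x)-f(x)=d+\frac{(-\lambda)^p}{p!}\,m_pf^{(p)}(x)+o(\lambda^p).$$
By (A.2), $m_p\to s_K$, while $m_0-1,m_1,\dots,m_{p-1}$ are $O(N^{-\alpha})$. This proves (3) and the bound on $d$. Adding the squared bias to the variance gives (5).

The bounds depend on $x$ only through the derivatives of $f$ and the Taylor remainder. They are therefore uniform when $f^{(p)}$ is continuous on $[0,1]$. ∎

### A.2 Kernels with Jumps

Suppose that C holds on each of finitely many intervals partitioning the line, and call their endpoints breaks. In (A.2), the cells containing a break add an error of $O(1/N)$, which is absorbed.

If $u_i$ is farther than $N^{-1/2}$ from every break, the proof of (A.1) applies, with $2\sup|K|$ in place of $L$ for the far lags. There are $O(\sqrt N)$ other indices $i$. For these, both $w_i$ and $\operatorname{Cov}(y_i,\hat f(x))$ are $O(1/N)$, the latter by D. They contribute $O(N^{-3/2})$ to the variance and to $\sum w_i^2$, so (4) is unchanged. ∎

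### A.3 Proof of Theorem 2

Since $e=\varepsilon_{n,i}-(\hat f(x)-f(x))$, Lemma A.1 gives
$$Ee^2=\sigma^2+MSE-2\sigma^2(1+2S_\rho)\frac{K(0)}N+o(1/N).$$
Passing to $C_L$ adds exactly $2\sigma^2K(0)/N$ to the expectation. Passing to $CV$ multiplies it by $1+2K(0)/N+O(N^{-2})$. This adds the same amount up to $o(1/N)$, because $Ee^2\to\sigma^2$ by (5). ∎
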